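# Exact Approximation Thresholds for Intermittent Deployment with Payoffs That Are Sequence Submodular in Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how well multi-robot intermittent deployment can be approximated. Teams of bounded size may be deployed in at most $\ell$ of $K$ time slots. The payoff is non-decreasing, is given by a value oracle on schedules, and has diminishing returns with respect to earlier and simultaneous deployments. For this class, the best ratio attainable with polynomially many queries is $(e-1)/(2e-1)\approx0.387$, up to an arbitrarily small loss. We also find the exact threshold at every duty cycle $c=\ell/K$. It equals $1/(1+\frac{e}{e-1}-c)$ up to a critical value $c_0\approx0.4027$, and then follows a different curve that reaches $1/2$ only at $c=1$. When budgets are nested over a fixed number of time scales, each further scale adds exactly its idle fraction to the reciprocal of the threshold. A randomized polynomial-time algorithm approaches these ratios, and exceeding them by a constant takes $\exp(n^{\Omega(1)})$ queries on $n$ robot–time pairs.

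## I. Introduction

A team that monitors an environment over a long horizon often cannot be in the field at all times. The planner must then decide when to deploy and which robots to send. Liu and Williams [1] couple this *intermittent deployment* problem with task allocation. For a sequence submodular deployment payoff, they state the guarantee
$$\frac{1-e^{-1/(m_2+1)}}{m_1+1},$$
where $m_1$ and $m_2$ count the matroids of the two problems. With their three deployment constraints, the numerator is $0.221$. They leave tighter bounds as future work. Here we ask: *what is the best guarantee that any efficient algorithm can have?*

Matroid theory does not answer this question, because the limit on the number of deployment times is not a matroid (Theorem 1). For submodular *set* functions, one can add whole teams greedily and obtain $1-e^{-(1-1/e)}\approx0.469$ [2]. The same constant is a hardness bound for a related seeding problem [3], [4]. That greedy analysis needs diminishing returns with respect to teams chosen for *later* times. Sequence submodularity [5], [6] only controls what is appended at the end of a schedule.

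The closest work is that of Udwani [7] on functions with a submodular order. Our payoffs are such functions, with time as the order and ties within a slot. Udwani proves that $1/2$ is the threshold under a cardinality or knapsack constraint, and obtains $1/4$ under a matroid. These constraints do not include intermittent deployment, whose threshold turns out to be below $1/2$ at every duty cycle $c<1$. For submodular set functions, Filmus, Schwartz and Smal [8] study cardinality budgets that are a constant fraction $c$ of the ground set. Their bounds match when $1/c$ is an integer.

Our proofs use several known ideas. The algorithm combines regret minimization on a tree [9], one learner per selected element [10], the weights of non-oblivious local search [11], and pivotal sampling [12]. The lower bound hides a good team as in [13]. As in [7], ordinary elements reduce later gains while hidden elements do not. Two populations are balanced as in [8]. The main new ingredients are a nonlinear rule for the deployment probabilities and a *recovering environment* on which that rule is tight.

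*Contributions:* For the payoffs of Definition 1 in the value oracle model:

1. We give a polynomial-time algorithm for every duty cycle and any number of nested time scales.
2. We prove a matching query lower bound for all fixed duty cycles and every fixed number of time scales.
3. For the coupled problem, we replace the product of the two stage guarantees by their minimum. This is optimal when the allocation is constrained by one matroid.

*Organization:* Section II formulates the problem. Section III examines the intermittency constraint and defines the threshold. Section IV analyzes the algorithm, Section V constructs the worst-case instances, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Sequence Submodularity in Time

The ground set $V$ has $n$ elements and is partitioned into slots $V_1,\dots,V_K$. An element of $V_k$ deploys one robot at time $k$, and a subset of $V$ is a *schedule*. We omit the "do not deploy" elements of [1], so its constraint $\mathcal M_{23}$ holds automatically. Write $s(Z\mid X)=s(X\cup Z)-s(X)$ and
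$$\kappa=\frac e{e-1}.$$

**Definition 1.** A normalized, non-decreasing function $s:2^V\to\mathbb R$ is *sequence submodular in time* if
$$s(\{b\}\mid X)\ge s(\{b\}\mid X')\quad\text{for all } b\in V_k,\ X\subseteq X'\subseteq V_1\cup\dots\cup V_k .$$
We denote this class by $\mathcal S$.

Adding the elements of a set $Z$ in time order gives
$$s(Z\mid X)\ge s(Z\mid X')\tag{1}$$
whenever $X\subseteq X'$ and no element of $X'$ is later than an element of $Z$. The class $\mathcal S$ is closed under non-negative linear combinations. It is also closed under truncation at a constant $\theta\ge0$, since the marginal gain of $\min\{s,\theta\}$ is $\min\{s(\{b\}\mid X),(\theta-s(X))^+\}$.

**Remark II.1.** A schedule determines its own order, so Definition 1 imposes the axioms only on time-ordered sequences. The class contains all normalized non-decreasing submodular set functions. It also contains the restriction to schedules of every non-decreasing sequence submodular function of [5] that is indifferent to the order within a slot. Our algorithm applies to these subclasses. Our lower bound is for the whole class $\mathcal S$, and is not claimed for either subclass or for the Kalman filter objective simulated in [1].

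### B. Problem Formulation

To model several time scales, such as days within weeks, we use a *calendar*. This is an ordered rooted tree whose leaves, all at depth $d\ge1$, are the slots in time order. Leaves have level $0$ and the root has level $d$. Let $V_u$ be the set of elements below node $u$, and write $X_u=X\cap V_u$.

Slot $k$ has an integer budget $1\le\ell_k\le|V_k|$. An internal node $v$ has $N_v$ children and an integer budget $1\le\ell_v\le N_v$. Its *duty cycle* is $\ell_v/N_v$.

**Problem 1 (Intermittent deployment).** Given a value oracle for $s\in\mathcal S$, maximize $s(B)$ subject to:

1. $|B_k|\le\ell_k$ for every slot $k$;
2. every internal node $v$ has at most $\ell_v$ children $u$ with $B_u\ne\emptyset$.

For $d=1$, these are the constraints $\mathcal M_{21}$ and $\mathcal M_{22}$ of [1]. We denote the optimum by $\mathrm{OPT}$. The oracle accepts infeasible schedules, and real arithmetic has unit cost.

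**Problem 2 (Coupled problem [1]).** Let $g:2^E\to\mathbb R$ be normalized, non-decreasing and submodular, and let $s(a,\cdot)\in\mathcal S$ for each $a\in E$. Maximize
$$g(A)+\max_{a\in A}s(a,B),$$
where $A\neq\emptyset$ is independent in $m_1$ given matroids and $B$ is feasible for Problem 1.

## III. The Intermittency Constraint and Its Threshold

### A. The Constraint Is Not Matroidal

Theorem 1 of [1] lists $\mathcal M_{22}$ as a matroid. This needs correction.

**Theorem 1.** *The constraint $\mathcal M_{22}$ is not a matroid in general. Filling the slots greedily in time order has no positive approximation ratio, even for modular payoffs.*

*Proof:* Take two slots with two elements each, $\ell_1=\ell_2=2$, and one permitted deployment time. Both $V_1$ and a singleton of $V_2$ are feasible, but no element of $V_1$ extends that singleton. Thus the exchange axiom fails. With weight $\varepsilon$ on each element of $V_1$ and weight $1$ on each element of $V_2$, the greedy rule returns $V_1$ and has ratio $\varepsilon$. ∎

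### B. The Threshold

For $c\in(0,1]$, let $\rho(c)$ be the least $\rho\ge1$ such that
$$(1-c)\frac{\kappa z}{\rho+z}+\frac{c-z}{\rho}\le c(1-z)\qquad\text{for all }z\in[0,c].\tag{2}$$
The value $\rho=\kappa$ satisfies (2), since the left side is then at most $(1-c)z+c-z$. Hence $1\le\rho(c)\le\kappa$. For duty cycles $c_1,\dots,c_d$ at levels $1,\dots,d$, define
$$\Lambda_j=1+\rho(c_1)+\sum_{i=2}^j(1-c_i).\tag{3}$$
We will show that the threshold of Problem 1 is $1/\Lambda_d$. Table I evaluates it for $d=1$.

**Table I. The threshold for one time scale**

| duty cycle $c$ | $\to0$ | $0.25$ | $c_0$ | $0.5$ | $0.75$ | $1$ |
|---|---|---|---|---|---|---|
| $1/(1+\rho(c))$ | 0.387 | 0.429 | 0.459 | 0.474 | 0.492 | 0.5 |

**Theorem 2 (Properties of $\rho$).** *Let $c_0\approx0.4027$ be the root of $(\kappa-c)(\kappa-c+c^2)=\kappa$.*

1. *If $c\le c_0$, then $\rho(c)=\kappa-c$. If $c>c_0$, then $\rho(c)$ is the smallest root in $[1,1/c]$ of*
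$$\sqrt{c(1-1/\rho)}+\sqrt{1-c\rho}=\sqrt{\kappa(1-c)}.\tag{4}$$
2. *If $c<1$ and $\rho=\rho(c)$, then (2) is an equality for some $z\in(0,c]$.*
3. *Let $\rho=\rho(c)$ and*
$$Y(z)=\max\Big\{\frac{\kappa z}{\rho+z},\frac z\rho\Big\}.\tag{5}$$
*Then $Y$ maps $[0,1]$ into $[0,1]$. If $z_1,\dots,z_N\in[0,1]$ have average at least $c$, then $\sum_uY(z_u)\le\sum_uz_u$.*

*Proof:* We have $Y\le1$ because $\rho\ge1$ and $\kappa<2$. For $c=1$ we have $\rho(c)=1$, and the remaining claims are immediate. Assume $c<1$.

*1) Parts 1 and 2.* Put $\alpha=c(1-1/\rho)$, $\beta=1-c\rho$ and $t=z/\rho$. Condition (2) always holds at $z=0$. For $z>0$ it becomes
$$\kappa(1-c)\le\alpha+\beta+\alpha/t+\beta t,\qquad 0<t\le c/\rho.\tag{6}$$
For $\rho=1$, this fails at small $t$. For $\rho=1/c$, the right side is at least $(1-c)(c+1/c)$, so it holds. Thus $1<\rho(c)\le1/c$, and (2) is strict at $z=0$. Minimality and continuity now give Part 2.

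At the endpoint $t=c/\rho$, inequality (6) says $\rho\ge\kappa-c$. Its right side is convex in $t$. Therefore $\rho=\kappa-c$, provided it is at least $1$, satisfies (6) exactly when $\beta\le\alpha\rho^2/c^2$. This rearranges to
$$(\kappa-c)(\kappa-c+c^2)\ge\kappa .$$
The left side has derivative $-3c^2+2(1+\kappa)c-2\kappa<0$, so the condition is $c\le c_0$. In that range $\kappa-c>1$, which proves the first formula.

For $c>c_0$, it follows that $\rho(c)>\kappa-c$. Equality in (6) then occurs at an interior minimum of the right side, whose value is $(\sqrt\alpha+\sqrt\beta)^2$. This gives (4). Conversely, every root of (4) in $[1,1/c]$ satisfies (6), by the inequality of arithmetic and geometric means.

*2) Part 3.* Regard the $z_u$ as a probability distribution. Mixing in an atom at $0$ scales both sides equally, so we may assume that its mean is $c$.

Split each atom with $Y(z)=z/\rho$ between $0$ and $1$, preserving its mean. Let $1-\mu$ be the mass sent to $1$, and let $\bar z$ be the mean of all the other mass. Then $\mu\bar z+1-\mu=c$, so $\bar z\le c$ and $\mu=(1-c)/(1-\bar z)$. By concavity of $\kappa z/(\rho+z)$, the original mean of $Y$ is at most
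$$\mu\frac{\kappa\bar z}{\rho+\bar z}+\frac{1-\mu}\rho .$$
This is at most $c$, by (2) divided by $1-\bar z$. ∎

## IV. Algorithm Analysis

Throughout this section, every node of level $j$ has duty cycle at least $c_j>0$.

### A. Sampling the Deployment Times

We need to respect a budget exactly, in such a way that choosing a time makes earlier choices no more likely.

**Lemma 1.** *Let $y\in[0,1]^N$ have sum at most an integer $\ell$. One can efficiently sample a set $T\subseteq[N]$ with $|T|\le\ell$, and sets $T^u\subseteq[u-1]$, such that*
$$\mathbb E\big[\mathbf 1_{u\in T}\,\psi(T\cap[u-1])\big]=y_u\,\mathbb E\,\psi(T^u)\tag{7}$$
*for every set function $\psi$. If $\psi$ is non-increasing, then also*
$$\mathbb E\big[\mathbf 1_{u\notin T}\,\psi(T\cap[u-1])\big]\le(1-y_u)\,\mathbb E\,\psi(T^u).\tag{8}$$

*Proof:* We use ordered pivotal sampling [12]. Let $r_u$ be the fractional part of $y_1+\dots+y_{u-1}$. Before step $u$, there is an accepted set $L_u$ and one pending index $J_u$, initially a dummy. Step $u$ leaves one of $J_u$ and $u$ pending:

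- If $r_u+y_u<1$, it leaves $u$ with probability $y_u/(r_u+y_u)$, where $0/0=0$. The other index is rejected.
- Otherwise, it leaves $u$ with probability $(1-y_u)/(2-r_u-y_u)$. The other index is accepted.

The last pending index is accepted with probability $r_{N+1}$. The accepted set $T$ has size at most $\lceil\sum_u y_u\rceil\le\ell$.

Backward induction shows that $J_u$ is eventually accepted with probability $r_u$, and $u$ with probability $y_u$. These two events depend only on the coins from step $u$ onward, so they are jointly independent of $(L_u,J_u)$. In the first case they never both occur, and in the second they never both fail. Hence both occur with probability $(r_u+y_u-1)^+\le r_uy_u$.

Let $T^u$ be $L_u$, with $J_u$ added independently with probability $(r_u+y_u-1)^+/y_u$. This gives (7). That probability is at most $r_u$, so a non-increasing $\psi$ satisfies $\mathbb E\,\psi(T\cap[u-1])\le\mathbb E\,\psi(T^u)$. Subtracting (7) gives (8). ∎

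### B. The Algorithm

At level $1$, set $\rho_1=\rho(c_1)$ and $\Phi_1(y)=\max\{\kappa-y,1\}$, and let $Y_1$ be given by (5). At levels $j\ge2$, set
$$\rho_j=\Lambda_{j-1}-c_j,\qquad \Phi_j(y)=\Lambda_{j-1}-y,\qquad Y_j(z)=\frac{\Lambda_{j-1}z}{\rho_j+z}.$$
At every level,
$$\Lambda_j=1+\rho_j,\qquad z\,\Phi_j(Y_j(z))=\rho_jY_j(z).\tag{9}$$
For $j=1$, the second identity holds because $\rho_1y-z\Phi_1(y)$ is the minimum of two increasing affine functions of $y$, whose roots are the two terms of (5).

The algorithm maintains vectors that we call *learners*. Slot $k$ has probability vectors $x_{k,1},\dots,x_{k,\ell_k}$ on $V_k$. An internal node $v$ has one vector $(z_u)\in[0,1]^{N_v}$, indexed by its children, with sum $\ell_v$. These vectors define the following random sets.

- *Schedules.* For a slot, $S_k$ is the set formed by one independent draw from each $x_{k,i}$. For a node $v$ of level $j$, sample $T_v$ by Lemma 1 with $y_u=Y_j(z_u)$, and put $S_v=\bigcup_{u\in T_v}S_u$.
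- *Pasts.* Put $P_{\rm root}=\emptyset$. For a child $u$ of $v$, put $P_u=P_v\cup\bigcup_{u'\in T_v^u}S_{u'}$.

The random objects on the right of each definition are independent, and $S_u$ is independent of $P_u$.

Lemma 1 applies because $y_u\le1$ and $\sum_uy_u\le\ell_v$. At level $1$, this is Theorem 2. At higher levels, $Y_j$ is increasing and concave with $Y_j(z)\le z$ for $z\ge c_j$, so Jensen's inequality applies. Consequently, $S_{\rm root}$ is always feasible.

Let $G_u=\mathbb E\,s(S_u\mid P_u)$. The learner at a node of level $j$ has the payoff vector
$$w_u=\Phi_j(y_u)\,G_u.\tag{10}$$
For a slot, let $S_k(\xi)$ keep each of the $\ell_k$ draws independently with probability $\xi$, and let $S_k^{-i}(\xi)$ also omit draw $i$. Learner $x_{k,i}$ has the payoff vector
$$w_{k,i}(b)=\mathbb E\,s\big(\{b\}\mid P_k\cup S_k^{-i}(\xi)\big),\tag{11}$$
where $\xi$ has density $\kappa e^{\xi-1}$ on $[0,1]$.

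Let $W=\max_bs(\{b\})$. Singletons are feasible, so $W\le\mathrm{OPT}$. We assume $W>0$, since otherwise $s$ vanishes.

> **Algorithm 1: Learning an intermittent deployment**
>
> **Input:** a calendar, an oracle for $s$, and $\varepsilon>0$.
>
> 1. Initialize each learner anywhere in its polytope.
> 2. Repeat $t_{\max}=\lceil(d+1)^4n^6/\varepsilon^2\rceil$ times:
>    - Sample and store $S_{\rm root}$.
>    - Estimate each entry of (10) and (11) from one fresh sample.
>    - Add to each learner its estimated payoff vector divided by $(d+1)nW\sqrt{t_{\max}}$, and project back onto its polytope.
>
> **Output:** the best stored schedule $B$.

**Theorem 3 (Performance and complexity).**

1. *Algorithm 1 returns a feasible $B$ with $\mathbb E\,s(B)\ge(1-\varepsilon)\mathrm{OPT}/\Lambda_d$, in time polynomial in $n$, $d$ and $1/\varepsilon$.*
2. *Problem 2 has a polynomial-time algorithm with expected ratio at least $\min\{1/(m_1+1),(1-\varepsilon)/\Lambda_d\}$.*

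*Proof:* Fix an optimal schedule $O$, and call a node $u$ *used* if $O_u\ne\emptyset$. Each learner at a used node receives a fixed comparison vector. At an internal node $v$, this is the indicator of $\ell_v$ children that include all used children. At a slot, list $O_k$ as $o_1,\dots,o_{\ell_k}$, with repetitions if needed, and give learner $i$ the unit vector of $o_i$.

Steps 1–3 concern a single round, with the learners fixed. A learner's *regret* is the inner product of its payoff vector with its comparison vector minus its current vector. Let $R_u$ be the sum of the regrets at used nodes in the subtree of $u$, including $u$. It may be negative. Define
$$H_u=\mathbb E\,s(O_u\mid P_u),\qquad H_u^+=\mathbb E\,s(O_u\cup S_u\mid P_u).$$

*1) A used slot.* Put $\sigma_k=H_k^+-H_k$. By monotonicity and (1), $0\le\sigma_k\le G_k$. For fixed $\xi$, let $\varphi(\xi)=\mathbb E\,s(S_k(\xi)\mid P_k)$. If $b_i$ denotes draw $i$, then
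$$\varphi'(\xi)=\sum_i\mathbb E\,s\big(\{b_i\}\mid P_k\cup S_k^{-i}(\xi)\big).$$
Thus the current vectors earn $\int_0^1\kappa e^{\xi-1}\varphi'(\xi)\,d\xi$ in total.

The same derivative formula and (1) show that $\mathbb E\,s(O_k\cup S_k(\xi)\mid P_k)$ is concave in $\xi$. It is therefore at least $H_k+\xi\sigma_k$. Using (1) again,
$$\sum_i\mathbb E\,s\big(\{o_i\}\mid P_k\cup S_k^{-i}(\xi)\big)\ge\mathbb E\,s\big(O_k\mid P_k\cup S_k(\xi)\big)\ge H_k+\xi\sigma_k-\varphi(\xi).$$
Now $\int_0^1\kappa e^{\xi-1}\xi\,d\xi=\kappa-1$ and $\int_0^1\kappa e^{\xi-1}(\varphi+\varphi')\,d\xi=\kappa G_k$. Hence
$$R_k\ge H_k+(\kappa-1)\sigma_k-\kappa G_k.\tag{12}$$

*2) Decomposition at a node.* Add the children of $v$ in time order. Equation (7) gives
$$G_v=\sum_uy_uG_u.\tag{13}$$
Expand $s(O_v\cup S_v\mid P_v)$ in the same order. By (1), the term for child $u$ cannot decrease if we condition only on $P_v$ and the earlier part of $S_v$. That term is a marginal gain of $O_u\cup S_u$ when $u\in T_v$, and of $O_u$ otherwise. The latter gain is non-increasing in the set of earlier chosen children. Equations (7) and (8) therefore give
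$$H_v^+\le\sum_u\big(y_uH_u^++(1-y_u)H_u\big)=G_v+\sum_{u\text{ used}}\Delta_u,\tag{14}$$
where $\Delta_u=y_u(H_u^+-G_u)+(1-y_u)H_u$.

*3) Induction over levels.* We claim that every used node $v$ of level $j\ge1$ satisfies
$$H_v^+\le\Lambda_jG_v+R_v.\tag{15}$$
Let $u$ be a used child. If $j=1$, then (12) and $0\le\sigma_u\le G_u$ give
$$\Delta_u=H_u-y_u(G_u-\sigma_u)\le R_u+G_u+(\kappa-1-y_u)(G_u-\sigma_u)\le R_u+\Phi_1(y_u)G_u.$$
If $j\ge2$, then $H_u\le H_u^+$ and the induction hypothesis give
$$\Delta_u\le H_u^+-y_uG_u\le R_u+\Phi_j(y_u)G_u.$$
In both cases $\Delta_u\le R_u+w_u$.

Since $w\ge0$, the sum of $w_u$ over used children is at most $\sum_uz_uw_u$ plus the regret of the learner at $v$. By (9) and (13), $\sum_uz_uw_u=\rho_jG_v$. Substitution into (14) proves (15).

*4) Averaging over rounds.* At the root, (15) gives $\mathrm{OPT}\le\Lambda_dG_{\rm root}+R_{\rm root}$.

We use the standard bound for projected gradient ascent [14]. On a convex set of diameter at most $D$, with payoff vectors of norm at most $L$ and step $D/(L\sqrt{t_{\max}})$, the average regret against any fixed vector is at most $DL/\sqrt{t_{\max}}$. With conditionally unbiased estimates, the bound holds in expectation for the true payoffs.

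Every sampled marginal gain is at most $nW$ by (1), and $\Phi_j\le d+1$. We may thus take $D=\sqrt n$ and $L=(d+1)n^{3/2}W$. There are at most $(d+1)n$ learners, so the expected average of $R_{\rm root}$ is at most
$$(d+1)^2n^3W/\sqrt{t_{\max}}\le\varepsilon\,\mathrm{OPT}.$$
The best stored schedule is at least as good as the average one, which proves the ratio. Each round uses $O(n^2+dn)$ queries and polynomial time.

*5) The coupled problem.* For each feasible singleton $\{a\}$, extend it greedily for $g$ to an allocation $A_a$. Run Algorithm 1 on $s(a,\cdot)$ to obtain $B_a$. Return the pair that maximizes $g(A_a)+s(a,B_a)$.

Let $(A^\star,B^\star)$ be optimal, with the inner maximum attained at $a^\star$. Greedy has ratio $1/(m_1+1)$ under $m_1$ matroids [15]. Applying this after contracting $a^\star$ gives $g(A_{a^\star})\ge g(A^\star)/(m_1+1)$. The returned pair therefore has expected value at least
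$$\frac{g(A^\star)}{m_1+1}+\frac{1-\varepsilon}{\Lambda_d}\,s(a^\star,B^\star).\qquad∎$$

## V. Worst-Case Results

We now construct instances on which no efficient algorithm does better. The depth and duty cycles are fixed, and asymptotic notation refers to a team size $m\to\infty$.

### A. Instance Setup

**Definition 2.** A *gadget* is a slot or calendar with $m^{O(1)}$ elements, a random pair of set functions $(f,q)$, and a deterministic pair $(f^0,q^0)$, such that:

1. In every outcome, $f\in\mathcal S$, both $q$ and $f-q$ are normalized and non-decreasing, $q\le1$, and $f\le2$.
2. In every outcome, some feasible schedule has $q\ge1-o(1)$.
3. For each fixed $X$, we have $(f(X),q(X))=(f^0(X),q^0(X))$ except with probability $e^{-\Omega(\sqrt m)}$.

The error terms are uniform over outcomes and sets. The gadget has *gap* $\Lambda$ if $q=f$, $q^0=f^0$, and $f^0\le1/\Lambda+o(1)$ on all feasible schedules.

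One can think of $q$ as the part of the reward that may be collected without depleting the environment. By property 3, the pair $(f^0,q^0)$ obeys the same pointwise bounds as $(f,q)$ for large $m$.

We start with two gadgets on a single slot with $m^2$ robots and budget $m$. Let $\Gamma$ be a uniformly random team of size $m$. Put $\tau=\lceil\sqrt m\rceil$, $i=|X\cap\Gamma|$ and $i'=|X\setminus\Gamma|$. If $|X|\le m\ln m$, then
$$\Pr[i>\tau]\le\binom{|X|}{\tau}m^{-\tau}\le\Big(\frac{e\ln m}\tau\Big)^\tau=e^{-\Omega(\sqrt m)}.\tag{16}$$

*The overlapping team.* Let $\theta=1-1/m$. Put $\nu(i)=\theta^i$ for $i\le\tau$, and $\nu(i)=\theta^\tau(1-(i-\tau)/m)$ for $\tau\le i\le m$. Define
$$f=q=\min\{\theta,\,1-\nu(i)\theta^{i'}\},\qquad f^0=q^0=\min\{\theta,\,1-\theta^{|X|}\}.$$
Before truncation, the two kinds of marginal gain are $(\nu(i)-\nu(i+1))\theta^{i'}$ and $\nu(i)\theta^{i'}/m$. Both are non-negative and non-increasing in $i$ and $i'$, so $f\in\mathcal S$.

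Since $\nu(i)\le\theta^i$, both $f$ and $f^0$ equal $\theta$ when $|X|\ge m\ln m$. On smaller sets they differ only if $i>\tau$, and (16) applies. Finally, $f(\Gamma)\ge1-\tau/m$, while $f^0\le1-\theta^m$ on feasible teams. This gadget has gap $\kappa$.

*The additive team.* Define
$$f=f^0=\min\Big\{2,\frac{|X|}m\Big\},\qquad q=\max\Big\{0,\,f-1,\,\frac{i-\tau}m\Big\},\qquad q^0=(f-1)^+.$$
Then $f-q=\min\{1,|X|/m,(i'+\tau)/m\}$ is non-decreasing, and $q(\Gamma)=1-\tau/m$. The functions $q$ and $q^0$ differ only if $|X|<2m$ and $i>\tau$. Hence this is a gadget. On feasible teams, $f^0\le1$ and $q^0=0$.

*The recovering environment.* Fix a gadget and constants $z,\mu\in(0,1]$. Place $m^2$ blocks consecutively in time. Each block consists of $N=\lceil\mu m\rceil$ consecutive independent copies of the gadget. In each block, independently mark a uniformly random set of $\zeta N=\lceil zN\rceil$ copies as *good*. Thus $\zeta=z+o(1)$.

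For a schedule $X$, let $f_u$ and $q_u$ be the values of copy $u$ on $X_u$. With $u$ ranging over block $t$, define
$$F_t=\frac1{\zeta N}\sum_uf_u,\qquad Q_t=\max\Big\{\frac1N\sum_uq_u,\ \frac1{\zeta N}\sum_{u\text{ good}}q_u-m^{-1/4}\Big\},\qquad D_t=F_t-Q_t .$$
A resource level $p_t$ recovers toward $1$ and is depleted at rate $D_t$:
$$p_1=1,\qquad p_{t+1}=p_t+\frac{1-p_t-p_tD_t}m.\tag{17}$$
Writing $\langle\cdot\rangle$ for the average over blocks, the total reward is
$$C(X)=\langle p_tF_t\rangle .$$
Define the deterministic function $C^0$ in the same way from $(f^0,q^0)$, keeping only the first term in $Q_t$.

**Lemma 2.** *For large $m$:*

1. *$C\in\mathcal S$. Some schedule that uses only good copies, and is feasible within each, has $C\ge1-o(1)$.*
2. *For each fixed $X$, we have $C(X)=C^0(X)$ except with probability $e^{-\Omega(\sqrt m)}$.*
3. *Suppose $X$ uses a fraction $y$ of the copies and is feasible within each. For a gadget with gap $\Lambda$,*
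$$C^0(X)\le\frac y{z\Lambda+(1-z)y}+o(1).\tag{18}$$
*For the additive team with $z=1$,*
$$C^0(X)\le\frac y{1+y}+o(1).\tag{19}$$

*Proof:*

*1) Monotonicity and diminishing returns.* The function $Q_t$ is non-decreasing in $X$ and lies in $[0,1]$. The function $D_t$ is the minimum of
$$\frac1{\zeta N}\sum_u\big((f_u-q_u)+(1-\zeta)q_u\big)$$
and
$$m^{-1/4}+\frac1{\zeta N}\Big(\sum_{u\text{ good}}(f_u-q_u)+\sum_{u\text{ not good}}f_u\Big).$$
So $D_t$ is also non-decreasing. It lies in $[0,M]$, where $M=2/z$.

For large $m$, the update (17) is increasing in $p_t$, is decreasing in $D_t$, and preserves the interval $[1/(1+M),1]$. Hence every $p_t$ is non-increasing in $X$. Summing (17) gives
$$\langle p_tD_t\rangle=1-\langle p_t\rangle+\frac{1-p_{m^2+1}}m,\tag{20}$$
and therefore
$$C=1-\big\langle p_t(1-Q_t)\big\rangle+\frac{1-p_{m^2+1}}m.\tag{21}$$
This shows that $C$ is non-decreasing. Clearly $C(\emptyset)=0$.

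Let $b$ lie in copy $u$ of block $t$, and let $X$ contain nothing later than $b$. Later blocks contribute zero, and $p_t$ depends only on earlier blocks. Thus
$$C(\{b\}\mid X)=\frac{p_t(X)\,f_u(\{b\}\mid X_u)}{m^2\zeta N}.$$
Both factors in the numerator are non-negative and non-increasing in such $X$, so $C\in\mathcal S$.

Now use the schedule of property 2 in every good copy. Then every $Q_t\ge1-o(1)$, and (21) gives $C\ge1-o(1)$.

*2) Hiding the good copies.* Fix $X$. By a union bound, all copies agree with $(f^0,q^0)$ except with probability $e^{-\Omega(\sqrt m)}$.

The numbers $q_u^0\in[0,1]$ are fixed. By Hoeffding's inequality for sampling without replacement [16], their average over the good copies exceeds their block average by $m^{-1/4}$ with probability at most $\exp(-2\zeta N/\sqrt m)$. A union bound over blocks proves Part 2.

*3) Bounding $C^0$.* All quantities now refer to $C^0$. The ranges of $p_t$ and $D_t$, and identity (20), remain valid. Write $p_{t+1}=p_t(1+x_t)$, where
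$$x_t=\frac{1/p_t-1-D_t}m,\qquad |x_t|\le\frac Mm .$$
For large $m$,
$$0\ge\ln p_{m^2+1}\ge\sum_t(x_t-x_t^2)\ge\sum_tx_t-M^2 .$$
Hence $\langle1/p_t\rangle\le1+\langle D_t\rangle+M^2/m$. Jensen's inequality gives $\langle p_t\rangle\ge1/(1+\langle D_t\rangle)-o(1)$. By (20),
$$\langle p_tD_t\rangle\le\frac{\langle D_t\rangle}{1+\langle D_t\rangle}+o(1).\tag{22}$$

For a gadget with gap $\Lambda$, we have $D_t=(1-\zeta)F_t$ and $\langle F_t\rangle\le y/(z\Lambda)+o(1)$. If $z<1$, dividing (22) by $1-\zeta$ gives (18). If $z=1$, then (18) follows from $C^0\le\langle F_t\rangle$.

For the additive team with $z=1$, we have $D_t=F_t$ and $\langle F_t\rangle\le y$. So (22) gives (19). ∎

### B. The Lower Bound

**Theorem 4 (Optimality).** *Fix $d$, $c_1,\dots,c_d\in(0,1]$ and $\varepsilon>0$. There is $\gamma>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $\exp(\gamma n^{1/(6d+4)})$ value queries, some $n$-element instance of Problem 1 has*
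$$\mathbb E\,s(B)\le\Big(\frac1{\Lambda_d}+\varepsilon\Big)\mathrm{OPT}.$$
*In this instance, all duty cycles at level $j$ lie in $[c_j,c_j+\varepsilon]$.*

*Proof:* We construct a gadget of depth $j$ and gap $\Lambda_j$ for each $j\le d$.

*1) One time scale.* Write $c=c_1$ and $\rho=\rho(c)$, and suppose first that $c<1$. Take $z\in(0,c]$ with equality in (2), and put $\mu=(1-c)/(1-z)$. Place two independent recovering environments one after the other:

- $C_1$ uses the overlapping team, with parameters $(z,\mu)$.
- $C_2$ uses the additive team, with parameters $(1,1-\mu)$. It is omitted if $\mu=1$.

Attach all $K$ slots to one root. Since $\mu z+1-\mu=c$, there are $(c+o(1))K$ good slots. Let the root budget be the larger of that number and $\lceil cK\rceil$. This budget is deterministic and permits the use of all good slots.

A feasible schedule uses fractions $y_1,y_2$ of the two environments, with
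$$\mu y_1+(1-\mu)y_2\le c+o(1).$$
By Lemma 2, its values under $C_1^0$ and $C_2^0$ are at most $U_1(y_1)+o(1)$ and $U_2(y_2)+o(1)$, where
$$U_1(y)=\frac y{z\kappa+(1-z)y},\qquad U_2(y)=\frac y{1+y}.$$
Both functions are concave with positive derivative. Put $y_1^\star=\kappa z/(\rho+z)$ and $y_2^\star=1/\rho$. Direct substitution and equality in (2) give
$$U_1(y_1^\star)=U_2(y_2^\star)=\frac1{1+\rho},\qquad \mu y_1^\star+(1-\mu)y_2^\star=c .$$

Set $\lambda_1=\lambda\mu/U_1'(y_1^\star)$ and $\lambda_2=\lambda(1-\mu)/U_2'(y_2^\star)$, with the constant $\lambda>0$ chosen so that $\lambda_1+\lambda_2=1$. Bounding each $U_i$ by its tangent at $y_i^\star$ gives
$$\lambda_1U_1(y_1)+\lambda_2U_2(y_2)\le\frac1{1+\rho}+\lambda\big(\mu y_1+(1-\mu)y_2-c\big)\le\frac1{\Lambda_1}+o(1).$$
Put $f=q=\min\{1,\lambda_1C_1+\lambda_2C_2\}$, and define $f^0=q^0$ likewise. By Lemma 2, this is a gadget with gap $\Lambda_1$.

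For $c=1$, use only the additive environment with parameters $(1,1)$, truncated at $1$, and permit all slots. By (19), it has gap $2=\Lambda_1$.

*2) Further time scales.* Build a recovering environment from the gadget with gap $\Lambda_{j-1}$, using parameters $(c_j,1)$. Attach the copies to a new root whose budget is the number of good copies. Put $f=q=\min\{1,C\}$ and $f^0=q^0=\min\{1,C^0\}$.

Feasible schedules have $y\le c_j+o(1)$. By (18), their value under $f^0$ is at most
$$\frac{c_j}{c_j\Lambda_{j-1}+(1-c_j)c_j}+o(1)=\frac1{\Lambda_j}+o(1).$$
The other gadget properties follow from Lemma 2.

*3) Counting queries.* The final gadget has $n=\Theta(m^{3d+2})$ elements, and its calendar is deterministic. Give the algorithm the payoff $s=f$.

Fix the algorithm's random bits and answer its queries by $f^0$. This fixes a list of queried sets and an output. For small enough $\gamma$, property 3 and a union bound show that $f$ agrees with $f^0$ on all these sets with probability $1-o(1)$. In that event, the run on $f$ is identical and has value at most $1/\Lambda_d+o(1)$. Otherwise its value is at most $1$.

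Averaging over the random bits, some outcome of $f$ gives the algorithm expected value at most $1/\Lambda_d+o(1)$. Every outcome has $\mathrm{OPT}\ge1-o(1)$. ∎

**Corollary 1.** *With polynomially many value queries and fixed $d$, the supremum of attainable ratios for Problem 1 is $1/\Lambda_d$ when the duty cycles are at least $c_1,\dots,c_d$. Without a restriction on duty cycles it is $1/(d+\kappa)$, which equals $(e-1)/(2e-1)$ for $d=1$. The same holds for Problem 2 with $m_1=1$.*

*Proof:* Combine Theorems 3 and 4. We always have $\Lambda_d\le d+\kappa$, and $\Lambda_d\to d+\kappa$ as all $c_j\to0$. For Problem 2, the algorithmic bound follows from $\Lambda_d\ge2$. The lower bound follows by taking $|E|=1$ and $g=0$. ∎

**Remark V.1.** The construction explains the change at $c_0$. Up to $c_0$, equality in (2) occurs at $z=c$, so overlapping teams alone form a worst case. For $c_0<c<1$, it occurs at some $z<c$. The instance then has a second season of additive teams, during which the hidden schedule deploys in every slot.

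## VI. Conclusions and Future Work

We determined the value oracle threshold of intermittent deployment for payoffs that are sequence submodular in time. For the constraints of [1], the stated deployment factor $0.221$ can be raised to any constant below $(e-1)/(2e-1)$, and to no constant above it for this class. The function $\rho$ gives the exact benefit of a larger duty cycle, and each further time scale costs its idle fraction.

Two questions remain. Algorithm 1 is polynomial but much slower than a greedy rule, so a faster method would be useful. It also remains to find the thresholds for the narrower classes of Remark II.1, including the Kalman filter objective.
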